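# A SHORT PROOF OF THE HALL–PATIL FORMULA FOR THE ERROR OF THRESHOLDED WAVELET DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Hall and Patil's theorem on the integrated squared error of hard-thresholded density estimators built from bounded, compactly supported wavelets of order $r$. The proof covers their whole range of smoothing parameters and keeps their threshold constant. It applies to any bounded density with a bounded, square-integrable weak derivative of order $r$. Their lower bound for oversmoothed estimators is shown to hold for every sample, and not only in expectation. For piecewise-smooth densities, under the same conditions on the parameters, we show that the asymptotic formula holds if and only if an explicit remainder is negligible. An example shows that the conditions originally stated for the piecewise case do not quite ensure this.

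**Key words and phrases.** Density estimation, integrated squared error, oversmoothing, threshold, wavelet.

## 1. Introduction.

This paper gives a simple proof of the main theorem of Hall and Patil (1995). The theorem concerns a wavelet estimator $\hat f$ of a density $f$ with $r$ derivatives, computed from $n$ observations with primary resolution $p$ and threshold $\delta$. Under conditions recalled in Section 2, its first part says that

$$\int(\hat f-f)^2\approx n^{-1}p+\text{const.}\,p^{-2r} \tag{1.1}$$

when $p^{2r+1}\delta^2\to\infty$, in the sense that the mean absolute difference between the two sides is of smaller order than the right-hand side. Its second part says that when $p^{2r+1}\delta^2$ is bounded, the mean integrated squared error is of order at least $\delta^{4r/(2r+1)}$.

The original proof is the only one known to us. It combines Rosenthal's inequality, Hölder's inequality with exponents tuned to the threshold, and three applications of Bernstein's or Bennett's inequality. Monotonicity of the tails of $f^{(r)}$ is used to control the infinite series.

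Our proof uses no quoted moment or large deviation inequality, and rests on three observations. First, thresholding cannot estimate a coefficient of size at most $\delta/2$ more accurately than zero does. This gives the second part of the theorem without any probability. Second, the effect of thresholding in (1.1) is controlled by a single Markov inequality for the function $\cosh x-1$. Since that function grows exponentially, we obtain the required threshold constant. Since it is quadratic at the origin, the bounds can be summed over infinitely many coefficients. Third, one limit for sums of local averages yields both terms in (1.1), with no monotonicity assumption.

Several ingredients have precedents. Like Hall and Patil, we start from Parseval's identity. Exact bias asymptotics for linear wavelet methods in Sobolev spaces appear in Masry (1994) and, in approximation theory, in Blu and Unser (1999). Our treatment of the linear part of the estimator is a compact form of the $U$-statistic calculation of Hall (1984), used for wavelets by Zhang and Zheng (1999) and Lu (2012). Bounding the risk below by the energy of the small coefficients is a device from the theory of maxisets [Cohen, DeVore, Kerkyacharian and Picard (2001)]. Our bound on a moment generating function is the usual one [Bennett (1962)], and the hyperbolic cosine is a familiar tool in tail inequalities [Pinelis (1994)]. For risk bounds, as opposed to asymptotic formulae, see Donoho, Johnstone, Kerkyacharian and Picard (1996). Such bounds for unbounded supports, with random thresholds, are given by Juditsky and Lambert-Lacroix (2004) and Reynaud-Bouret, Rivoirard and Tuleau-Malot (2011).

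Section 2 states the results, and Section 3 contains their proofs.

## 2. Main results.

### 2.1. *Summary.*

Section 2.2 fixes notation. Section 2.3 states the main theorem and checks that it contains Hall and Patil's Theorem 2.1. Section 2.4 treats their extension to piecewise-smooth densities, which needs two small corrections.

### 2.2. *Wavelets and the estimator.*

Let $\phi$ and $\psi$ be bounded father and mother wavelets that vanish outside $[-v,v]$, where $v$ is a positive integer [see Daubechies (1992)]. Thus, for $p>0$ and $p_i=p2^i$, the functions

$$\phi_j(x)=p^{1/2}\phi(px-j),\qquad \psi_{ij}(x)=p_i^{1/2}\psi(p_ix-j),\qquad i\ge0,\ j\in\mathbb Z,$$

form an orthonormal basis of $L^2(\mathbb R)$. The order $r\ge1$ is defined by

$$\int y^k\psi(y)\,dy=0\quad(0\le k<r),\qquad \kappa=(r!)^{-1}\int y^r\psi(y)\,dy\ne0. \tag{2.1}$$

Let $X_1,\dots,X_n$ be independent with density $f$. The coefficients $b_j=\int f\phi_j$ and $b_{ij}=\int f\psi_{ij}$ have empirical versions $\hat b_j=n^{-1}\sum_m\phi_j(X_m)$ and $\hat b_{ij}=n^{-1}\sum_m\psi_{ij}(X_m)$. Given $\delta>0$ and an integer $q\ge1$, put

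$$\hat f=\sum_j\hat b_j\phi_j+\sum_{i\ge0}\sum_j\tilde b_{ij}\psi_{ij},\qquad \tilde b_{ij}=\hat b_{ij}\,I\big(|\hat b_{ij}|>\delta,\ i<q\big).$$

The parameters $p$, $q$ and $\delta$ are nonrandom functions of $n$. We write

$$\mathrm{ISE}=\int(\hat f-f)^2,\qquad M=\sup f,\qquad J=\int (f^{(r)})^2,$$

$$\Lambda=n^{-1}p+p^{-2r}\kappa^2(1-2^{-2r})^{-1}J,\qquad \rho=n^{-1}p+p^{-2r}.$$

Comparing $p$ with $n^{1/(2r+1)}$ shows that $\rho\ge n^{-2r/(2r+1)}$. The basic conditions on the parameters are

$$p\to\infty,\qquad p_q\delta^2\to0,\qquad \delta\ge C(n^{-1}\log n)^{1/2}\ \text{ for some }\ C>2\{rM/(2r+1)\}^{1/2}. \tag{2.2}$$

### 2.3. *Smooth densities.*

**THEOREM 2.1.** *Suppose that $f$ is bounded, that $f^{(r-1)}$ exists and is locally absolutely continuous, and that $f^{(r)}\in L^2\cap L^\infty$.*

(i) *If (2.2) holds and $p^{2r+1}\delta^2\to\infty$, then*

$$E|\mathrm{ISE}-\Lambda|=o(n^{-1}p+p^{-2r}). \tag{2.3}$$

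(ii) *If $\delta\to0$ and $p=O(\delta^{-2/(2r+1)})$, then there is a constant $c>0$ such that, for all large $n$ and every sample,*

$$\mathrm{ISE}\ge c\,\delta^{4r/(2r+1)}. \tag{2.4}$$

**REMARK 2.1** (Comparison with the original hypotheses). Hall and Patil assume (2.2), which implies $\delta\to0$. They also assume $q\to\infty$ and $p_q^{2r+1}\delta^2\to\infty$, which we do not impose.

They take $f^{(r)}$ to be bounded, piecewise continuous and monotone in both tails. Then $f^{(r)}$ has constant sign far out in each tail, so $f^{(r-1)}$ is eventually monotone, and likewise so are $f^{(r-2)},\dots,f$. Since $f$ is integrable, the limits of these functions at $\pm\infty$ must all be zero. It follows that $f$ is bounded and that $f^{(r)}$ is integrable, hence square integrable. Theorem 2.1 therefore contains their theorem for smooth densities, their lower bound being the expectation of (2.4). A comment following their theorem would allow $f$ itself to jump. That case requires more, as Section 2.4 shows.

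**REMARK 2.2** (The condition in part (i)). We take the condition $p^{2r+1}\delta^2\to\infty$ from Step 5 of Hall and Patil's proof. The $p_q$ in their statement of part (i) must be read as $p$. To see this, let $f$ be smooth and compactly supported. Only $O(p_i)$ coefficients matter at level $i$, and for $i<q$ we have $|\tilde b_{ij}-b_{ij}|\le\delta+|\hat b_{ij}-b_{ij}|$. With (3.4) below, this gives $E(\mathrm{ISE})=O(p_q\delta^2+p_q^{-2r})$. If $p=\log n$, $p_q\asymp n^{1/(2r+1)}$ and $\delta=n^{-1/2}\log n$, the bound is $o(p^{-2r})$. Thus (2.3) fails, although (2.2) holds and $p_q^{2r+1}\delta^2\to\infty$.

### 2.4. *Densities with discontinuities.*

Now let $f$ be smooth only outside a finite set $\mathscr X$. Call $(i,j)$ *singular* if the interval $[(j-v)/p_i,(j+v)/p_i]$ meets $\mathscr X$. The expected loss from discarding singular coefficients is

$$R=\sum_{(i,j)\ \text{singular}}b_{ij}^2\,P(\tilde b_{ij}=0).$$

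**THEOREM 2.2.** *Suppose that $f$ is bounded, that $f^{(r-1)}$ exists and is locally absolutely continuous on $\mathbb R\setminus\mathscr X$, and that $f^{(r)}$, defined almost everywhere, lies in $L^2\cap L^\infty$.*

(i) *If (2.2) holds and $p^{2r+1}\delta^2\to\infty$, then*

$$E|\mathrm{ISE}-\Lambda|=R+o(\rho),\qquad R=O(q\delta^2+p_q^{-1}).$$

*In particular, (2.3) holds if and only if $R=o(\rho)$.*

(ii) *If $J>0$, then part* (ii) *of Theorem 2.1 remains true.*

**REMARK 2.3** (Comparison with the original piecewise theorem). For their Theorem 2.2, Hall and Patil add the assumption $p_q^{2r+1}n^{-2r}\to\infty$, which gives $p_q^{-1}=o(\rho)$. Condition (2.2) forces $p_q=o(n)$, so $q=O(\log n)$. Their piecewise formula therefore follows whenever $\delta^2\log n=o(\rho)$, and so for every threshold within a power of $\log n$ of $n^{-1/2}$. It follows for all thresholds allowed in part (i) if their added assumption is strengthened to $p_q\ge n^{2r/(2r+1)}\log n$.

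Some such qualification is necessary, and the condition $J>0$ in part (ii) cannot be omitted either.

**PROPOSITION 2.1.** *Let $f$ be the uniform density on $[0,1]$ and use the Haar wavelet, so that $r=1$.*

(i) *There are parameters satisfying (2.2), $q\to\infty$, $p^3\delta^2\to\infty$ and $p_q^3n^{-2}\to\infty$ for which $\limsup E(\mathrm{ISE})/\rho=\infty$.*

(ii) *If (2.2) holds, $p$ is an integer and $p=O(\delta^{-2/3})$, then $E(\mathrm{ISE})=o(\delta^{4/3})$.*

## 3. Proofs of Theorems 2.1 and 2.2 and Proposition 2.1.

**PROOF OF THEOREM 2.1.** There are five steps. In Steps 3 and 4 we assume the conditions of part (i).

*Step* 1. *Limit for sums of local averages.* Let $K$ be bounded and vanish outside $[-v,v]$, let $d$ equal 1 or 2, and let $g\in L^d$. We claim that, as $t\to\infty$,

$$t^{-1}\sum_j\left|\int K(y)\,g\Big(\frac{j+y}{t}\Big)\,dy\right|^d\to\left|\int K\right|^d\int|g|^d. \tag{3.1}$$

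If $g$ is continuous and compactly supported, only $O(t)$ indices contribute, and the $j$th integral is $g(j/t)\int K+o(1)$ uniformly in $j$. In that case (3.1) is convergence of Riemann sums. The $d$th root of the left-hand side is a seminorm in $g$. By the Cauchy–Schwarz inequality when $d=2$, and trivially when $d=1$, the left-hand side is at most

$$\|K\|_\infty^d(2v)^{d-1}\sum_j\int_{(j-v)/t}^{(j+v)/t}|g|^d=(2v\|K\|_\infty)^d\int|g|^d.$$

This bound does not depend on $t$, so (3.1) extends by density to all of $L^d$.

*Step* 2. *Formula for* $S_1=\sum_{i\ge0}\sum_jb_{ij}^2$. Define

$$K(y)=\frac1{(r-1)!}\int_y^\infty(u-y)^{r-1}\psi(u)\,du.$$

By (2.1), $K$ vanishes outside $[-v,v]$, and so it is bounded. Taylor's formula about $-v$, with integral remainder, gives $\int\psi h=\int Kh^{(r)}$ whenever $h^{(r-1)}$ is absolutely continuous on $[-v,v]$. The choice $h(y)=y^r/r!$ shows that $\int K=\kappa$. The choice $h(y)=f\{(j+y)/p_i\}$ shows that

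$$b_{ij}=p_i^{-r-1/2}\int K(y)\,f^{(r)}\Big(\frac{j+y}{p_i}\Big)\,dy. \tag{3.2}$$

Hence, for a constant $A>0$,

$$|b_{ij}|\le Ap_i^{-r-1/2}, \tag{3.3}$$

and by (3.1) with $d=2$,

$$\sum_jb_{ij}^2=p_i^{-2r}\{\kappa^2J+o(1)\}\qquad\text{as }p_i\to\infty. \tag{3.4}$$

When $p\to\infty$ this is uniform in $i\ge0$, and summing over $i$ gives

$$S_1=p^{-2r}\kappa^2(1-2^{-2r})^{-1}J+o(p^{-2r}). \tag{3.5}$$

*Step* 3. *Formula for* $S_2=\sum_j(\hat b_j-b_j)^2$. The vectors $Y_m=(\phi_j(X_m)-b_j)_j$ in $\ell^2$ are independent and centred. Since $\sum_j\phi_j^2\le(2v+1)p\sup\phi^2$ and $\sum_jb_j^2\le\int f^2\le M$, the variables $\|Y_m\|^2$ are bounded by a constant multiple of $p$. By (3.1) with $\phi^2$ as kernel and $d=1$,

$$nES_2=\sum_j\int\phi(y)^2f\Big(\frac{j+y}{p}\Big)\,dy-\sum_jb_j^2=p+o(p).$$

In the expansion

$$n^2S_2=\sum_m\|Y_m\|^2+2\sum_{l<m}\langle Y_l,Y_m\rangle,$$

distinct summands are uncorrelated, because the $Y_m$ are independent and centred. For any $w\in\ell^2$, orthonormality gives

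$$E\langle w,Y_1\rangle^2\le\int\Big(\sum_jw_j\phi_j\Big)^2f\le M\|w\|^2.$$

Applying this conditionally with $w=Y_2$, we obtain

$$\operatorname{var}S_2\le n^{-3}E\|Y_1\|^4+2n^{-2}ME\|Y_2\|^2=O(n^{-3}p^2+n^{-2}p)=o(n^{-2}p^2).$$

Therefore

$$E|S_2-n^{-1}p|=o(n^{-1}p). \tag{3.6}$$

*Step* 4. *Bound for*

$$S_3=\sum_{i<q}\sum_j(Z_{ij}^2-b_{ij}^2)\,I\big(|\hat b_{ij}|>\delta\big),\qquad Z_{ij}=\hat b_{ij}-b_{ij}.$$

Put $\tau=\delta-Ap^{-r-1/2}$. Then $\tau\sim\delta$, because $p^{2r+1}\delta^2\to\infty$. By (3.3), for large $n$ the event $|\hat b_{ij}|>\delta$ implies $|Z_{ij}|>\tau\ge|b_{ij}|$. Hence

$$0\le S_3\le\sum_{i<q}\sum_jZ_{ij}^2\,I(|Z_{ij}|>\tau). \tag{3.7}$$

Set $\lambda=\tau/M$, $L=n\tau^2/M$ and $\eta=\lambda p_q^{1/2}\sup|\psi|$. By (2.2), $L\to\infty$ and $\eta\to0$. Set also

$$\theta_{ij}=M^{-1}E\psi_{ij}(X_1)^2=M^{-1}\int\psi(y)^2f\Big(\frac{j+y}{p_i}\Big)\,dy\le1.$$

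By (3.1) with $\psi^2$ as kernel and $d=1$, we have $\sum_{i<q}\sum_j\theta_{ij}=O(\sum_{i<q}p_i)=O(p_q)$.

Fix $i<q$ and $j$. Since $|\lambda\psi_{ij}|\le\eta$ and $e^x\le1+x+\frac12x^2e^{|x|}$,

$$Ee^{\pm\lambda\psi_{ij}(X_1)}\le1\pm\lambda b_{ij}+\tfrac12\lambda^2M\theta_{ij}e^\eta\le\exp\big(\pm\lambda b_{ij}+\tfrac12\lambda^2M\theta_{ij}e^\eta\big).$$

Independence, followed by convexity of the exponential, now gives

$$E\{\cosh(n\lambda Z_{ij})-1\}\le\exp\big(\tfrac12Le^\eta\theta_{ij}\big)-1\le\theta_{ij}\exp\big(\tfrac12Le^\eta\big).$$

The power series of $(\cosh x-1)/x^2$ shows that it increases with $|x|$. Moreover $n\lambda\tau=L$, and $\cosh L-1\ge e^L/4$ once $L\ge2$. Consequently,

$$E\{Z_{ij}^2I(|Z_{ij}|>\tau)\}\le\tau^2\,\frac{E\{\cosh(n\lambda Z_{ij})-1\}}{\cosh L-1}\le4\delta^2\theta_{ij}\exp\big\{-L\big(1-\tfrac12e^\eta\big)\big\}.$$

By (2.2), $L(1-\frac12e^\eta)\ge\{C^2/(2M)+o(1)\}\log n$ and $C^2/(2M)>2r/(2r+1)$. Summing over $i$ and $j$ in (3.7), we find that

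$$E|S_3|=O\big(p_q\delta^2n^{-2r/(2r+1)}\big)=o\big(n^{-2r/(2r+1)}\big)=o(\rho). \tag{3.8}$$

*Step* 5. *Conclusion.* Parseval's identity gives

$$\mathrm{ISE}=S_2+\sum_{i\ge0}\sum_j(\tilde b_{ij}-b_{ij})^2=S_1+S_2+S_3, \tag{3.9}$$

so part (i) follows from (3.5), (3.6) and (3.8).

For part (ii), note that $\tilde b_{ij}$ is either zero or larger than $\delta$ in modulus. Thus, whatever the sample,

$$|b_{ij}|\le\delta/2\quad\text{implies}\quad|\tilde b_{ij}-b_{ij}|\ge|b_{ij}|. \tag{3.10}$$

Let $k\ge0$ be the least integer such that $Ap_k^{-r-1/2}\le\delta/2$. Then $p_k\to\infty$ because $\delta\to0$, and by minimality

$$p_k\le\max\{p,\ 2(2A/\delta)^{2/(2r+1)}\}=O(\delta^{-2/(2r+1)}).$$

Keep only level $k$ in (3.9). By (3.3), (3.10) and (3.4),

$$\mathrm{ISE}\ge\sum_jb_{kj}^2=p_k^{-2r}\{\kappa^2J+o(1)\}.$$

Finally $J>0$, since a density on the line cannot be a polynomial. This proves (2.4). □

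**PROOF OF THEOREM 2.2.** Each level has at most $N=(2v+1)\,\#\mathscr X$ singular pairs. Let $\beta_{ij}$ denote the right-hand side of (3.2). These numbers satisfy (3.3) and (3.4), and $\beta_{ij}=b_{ij}$ for nonsingular pairs. The singular pairs contribute $O(p_i^{-2r-1})$ to $\sum_j\beta_{ij}^2$. Hence (3.3)–(3.5) hold for the $b_{ij}$ when only nonsingular pairs are included. Part (ii) follows as in Step 5.

For part (i), Step 3 used no smoothness of $f$, and Step 4 applies unchanged to the nonsingular pairs. Therefore

$$E|\mathrm{ISE}-\Lambda-S_4|=o(\rho),\qquad S_4=\sum_{(i,j)\ \text{singular}}(\tilde b_{ij}-b_{ij})^2.$$

Since $S_4\ge0$, it follows that $E|\mathrm{ISE}-\Lambda|=ES_4+o(\rho)$. The difference $ES_4-R$ comes from retained coefficients, and $EZ_{ij}^2\le M/n$. So

$$0\le ES_4-R\le NqM/n=O(n^{-1}\log n)=o(\rho).$$

It remains to bound $R$. If $i<q$ and $\tilde b_{ij}=0$, then $b_{ij}^2\le2\delta^2+2Z_{ij}^2$. Each term of $R$ with $i<q$ is thus at most $2\delta^2+2M/n=O(\delta^2)$. For $i\ge q$ we use $|b_{ij}|\le Mp_i^{-1/2}\int|\psi|$. Summation gives $R=O(q\delta^2+p_q^{-1})$. □

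**PROOF OF PROPOSITION 2.1.** For part (i) it suffices to choose the parameters along a subsequence. For other $n$ we may take $p=n^{1/3}$, $p_q\asymp n^{3/4}$ and $\delta=n^{-1/2}\log n$.

Given an integer $s\ge1$, put $k=8^s$ and $m=2^k-2s-4$, and let $i_u=2^k-2^{k-u}$ for $1\le u\le k$. Take

$$n=8^m,\qquad p=2^m+\sum_{u=1}^k2^{-i_u},\qquad q=m+s,\qquad\delta=2^{-m-s}.$$

As $s\to\infty$,

$$p_q\delta^2\sim2^{-s},\qquad p_q^3n^{-2}\sim8^s,\qquad p^3\delta^2\sim n\delta^2=2^{m-2s},$$

and the last quantity is of larger order than $\log n$. All the stated conditions therefore hold, and $\rho\sim2\cdot4^{-m}$.

Let $i=i_u$ with $1\le u\le k-2$, let $j=\lfloor p_i\rfloor$, and put $\gamma=p_i-j$. The binary expansion of $p$ shows that

$$2^{i_u-i_{u+1}}\le\gamma\le2\cdot2^{i_u-i_{u+1}}\le\tfrac12.$$

The Haar wavelet is supported on $[0,1]$ and equals 1 on $[0,\frac12)$, so $b_{ij}^2=\gamma^2/p_i$. Now $2^{m+i}\le p_i\le2^{m+i+1}$, $2i_{u+1}-i_u=2^k$ and $2^{-m-2^k}=\delta^2/16$. Hence

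$$\delta^2/32\le b_{ij}^2\le\delta^2/4.$$

Applying (3.10) to these $k-2$ coefficients gives, for every sample,

$$\mathrm{ISE}\ge(k-2)\delta^2/32=(8^s-2)\,4^{-s}\,4^{-m}/32.$$

The ratio of the right-hand side to $\rho$ tends to infinity.

In part (ii), both jumps of $f$ lie on the grid at every level, so every $b_{ij}$ is zero. Thus $S_1=0$, Step 3 applies, and Step 4 applies with $\tau=\delta$. We obtain $E(\mathrm{ISE})=O(n^{-1}p)+o(n^{-2/3})$. This is $o(\delta^{4/3})$, because $p=O(\delta^{-2/3})$ and $n\delta^2\to\infty$. □
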